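# Modeling Manifolds With a Mixture of Factor Analyzers: Sharp Wasserstein Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of low-rank Gaussians is a standard prior for compressive sensing of signals on a manifold. We determine how accurately $T$ components can represent the distribution of such signals. The distribution is assumed to have a positive Lipschitz density on a smooth, compact, connected $d$-dimensional submanifold of $\mathbb R^N$ without boundary, and error is measured in the $p$-Wasserstein distance, $1\le p<\infty$. For $d=1$ the optimal error is asymptotic to $C\,T^{-2}\log T$, where $C$ is given explicitly by the density and the curvature. For $d\ge2$ the logarithm disappears, and the optimal error has order $T^{-2/d}$. The lower bounds allow arbitrary weights, means and covariances, and they are matched by covariances of rank $d$. The main step is a sharp inequality for one-dimensional mixtures with unequal variances, proved with a Lyapunov functional for the heat equation.**

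***Index Terms*—Compressive sensing, heat equation, low-rank Gaussian, manifold learning, mixture of factor analyzers, quantization, Wasserstein distance.**

## I. Introduction

Compressive sensing (CS) relies on a model of the signals to be recovered. For signals on a $d$-dimensional manifold, Chen *et al.* [1] proposed a mixture of factor analyzers (MFA): $T$ Gaussians, each of rank about $d$, lying nearly tangent to the manifold. The posterior given linear measurements is then explicit, and their measurement bounds depend on $d$ and $\log T$. They justify the model by covering the manifold with flat ellipsoids, and they suggest that $T$ reflects its volume and curvature. We ask how accurate this model can be, and exactly what geometry $T$ measures.

As a simple example, take the uniform distribution on the unit circle. A union of $T$ tangent segments stays within $O(T^{-2})$ of the circle. Gaussians, however, must overlap in order to reproduce a density. With equally spaced means and variance $s$, their sum has a ripple of relative size about $e^{-sT^2/2}$, while their samples miss the circle by about $s$. Balancing the two errors gives $s\approx 2T^{-2}\log T$ and a 2-Wasserstein error of
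$$(\sqrt2+o(1))\,T^{-2}\log T .$$
One might try to do better by using components of different widths whose ripples cancel. We prove that on a curve this cannot improve even the constant. In every higher dimension, cancellation removes the logarithm entirely.

Several neighboring questions have been studied. Point masses give the quantization rate $T^{-1/d}$ [2], [3]. Unions of $T$ flats approximate the support to order $T^{-2/d}$ [4], [5], but they do not model the distribution. Berenfeld, Rosa and Rousseau [6] use tangent Gaussians to estimate densities in a tube around a manifold, with Hellinger rates up to logarithmic factors. Renna *et al.* [7] sharpen the measurement count when the signal is drawn exactly from a mixture.

The closest lower bounds we know concern location mixtures with one common variance. Ma, Wu and Yang [8] determine the necessary number of components up to constant factors, using the rank of trigonometric moment matrices. Local and Fisher-information versions appear in [9] and [10]. These arguments divide out the common Gaussian factor in the Fourier domain, which is not possible when every component has its own variance.

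This paper makes three contributions, with the manifold and density as described in the abstract.

- For closed curves, we find the optimal error over all $T$-component Gaussian mixtures, including its leading constant (Theorem 1).
- For $d\ge2$, we show that the optimal order is $T^{-2/d}$ (Theorem 2).
- We prove a local lower bound, with the best constant, on the number of components in an accurate one-dimensional mixture with unrestricted variances (Theorem 3).

Section II states the main results. Section III proves the lower bounds, and Section IV constructs matching mixtures. Section V discusses the consequences, and Section VI concludes.

## II. Approximating a Manifold With an MFA

### A. Definitions

*a) Signal distribution:* Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Let $P$ be a probability measure on $\mathcal M$ with a positive Lipschitz density $\rho$ relative to volume. When $d=1$, $\kappa$ denotes curvature.

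*b) Mixtures:* Let $\mathcal G_T$ be the set of probability measures $Q=\sum_j w_j\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^N$ with at most $T$ terms, $w_j>0$ and $\Sigma_j\succeq0$.

*c) Model error:* For fixed $1\le p<\infty$, let $W_p$ be the Wasserstein distance in $\mathbb R^N$, and put
$$e_p(T)=\inf_{Q\in\mathcal G_T}W_p(P,Q).$$

Throughout, $L=\log T$ and $Z\sim\mathcal N(0,1)$. The constants $c,C>0$ do not depend on $T$ or $Q$. We write $\gamma_s$ for the density of $\mathcal N(0,s)$, wrapped when we work on a circle, and $\gamma_0$ is a point mass. Finally,
$$c_p=\min_{a\in\mathbb R}\big(\mathbb E|Z^2-a|^p\big)^{1/p},\qquad\text{so that } c_2=\sqrt2 .$$

### B. Results

*Theorem 1:* If $d=1$, then
$$\lim_{T\to\infty}\frac{T^2}{\log T}\,e_p(T)=\frac{c_p}{4\pi^2}\left(\int_{\mathcal M}(\rho\kappa^p)^{\frac1{2p+1}}\right)^{\frac{2p+1}{p}}. \tag{1}$$
The limit is attained by mixtures whose covariances have rank one.

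*Theorem 2:* If $d\ge2$, then $cT^{-2/d}\le e_p(T)\le CT^{-2/d}$. The upper bound is attained by mixtures whose covariances have rank $d$.

The MFA of [1] adds a term $\alpha^{-1}I_N$ to each covariance. This changes $W_p$ by $O(\alpha^{-1/2})$, so both theorems hold for that model when the precision $\alpha$ is unrestricted.

## III. Bounds on the Number of Components

### A. Curvature Result

Call a point of $\mathcal M$ *elliptic* if the second fundamental form there is definite in some normal direction. A point farthest from the origin is elliptic. On a curve, the elliptic points are those with $\kappa>0$.

*Lemma 1:* Every compact set of elliptic points has a neighborhood $U\subset\mathbb R^N$ and constants $C,h_0>0$ such that, for every Gaussian mixture $Q$, all $0<h\le h_0$ and all $K\ge1$,
$$\sum_{j:\|\Sigma_j\|>h^2}w_j\,\mathcal N(\mu_j,\Sigma_j)(U)\le \frac{CK^2}{h^2}W_1(P,Q)+\Pr(|Z|>K).$$

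*Proof:* Near an elliptic point, placed at the origin, write $\mathcal M$ as a graph $x''=f(x')$ with $Df(0)=0$ and $D^2f_1(0)\succ0$. The function
$$g(x)=f_1(x')-x_1''+|x''-f(x')|^2$$
vanishes on the graph and has Hessian $\operatorname{diag}(D^2f_1(0),2I)$ at the origin. Hence $g$ is locally strongly convex, and $|g|\le C\operatorname{dist}(\cdot,\mathcal M)$. Integrating its second differences along a segment, and using compactness, gives
$$\frac1{2\ell}\int_{-\ell}^{\ell}\operatorname{dist}(x+te,\mathcal M)\,dt\ge c\ell^2 \tag{2}$$
for $x\in U$, $|e|=1$ and $\ell\le h_0$.

A sample from a component with $\|\Sigma_j\|>h^2$ has the form $X=X'+\sigma Ze$, with $\sigma>h$ and $X'$ independent of $Z$. Take $\ell=h/K$. Starting from a point of $[-K\sigma,K\sigma]$, a shift by at most $\ell$ lowers the density of $\sigma Z$ by at most a factor $e^{3/2}$. Averaging over these shifts and using (2),
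$$\mathbb E\operatorname{dist}(X,\mathcal M)\ge c\ell^2\Pr(X\in U,\ |Z|\le K).$$
Now sum over $j$ and use $\int\operatorname{dist}(\cdot,\mathcal M)\,dQ\le W_1(P,Q)$. ∎

*Proof of the lower bound in Theorem 2:* Choose a ball $B(x_0,2b)\subset U$ around an elliptic point, and put $4a=P(B(x_0,b))$. We may assume that $W_1=W_1(P,Q)>0$ is small. Let $h=C_1\sqrt{W_1}\le\min(b,h_0)$. Couple $X\sim P$ optimally with $X'\sim Q$, and let $j$ be the label of $X'$.

For large constants $K,C_1,C_2$, each of the following events has probability at most $a$:

- $|X-X'|>h$, by Markov's inequality;
- $X'\in U$ and $\|\Sigma_j\|>h^2$, by Lemma 1;
- $\|\Sigma_j\|\le h^2$ and $|X'-\mu_j|>C_2h$, by Chebyshev's inequality.

So with probability at least $a$, $X$ lies within $(C_2+1)h$ of one of the means. Therefore $a\le CTh^d$, and $W_p\ge W_1\ge cT^{-2/d}$. ∎

### B. Overlap Result

Curvature penalizes wide components. The next theorem limits how narrow they can be.

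*Theorem 3:* On the circle $\mathbb R/\mathbb Z$, fix a Lipschitz function $0\le\varrho\le\varrho_+$ and a closed arc $I$ contained in a proper open arc $I'$. Along a sequence $T\to\infty$, let
$$f_T=\sum_{j=1}^{n}w_j\gamma_{s_j}(\cdot-m_j),\qquad n\le T,\quad w_j>0,\quad \sum_jw_j\le1,\quad s_j\ge0 .$$
Suppose that, uniformly over Lipschitz functions $g$ supported in $I'$,
$$\Big|\int g\,(f_T-\varrho)\Big|\le T^{-2+o(1)}\operatorname{Lip}(g). \tag{3}$$
Then, for every fixed $K>0$,
$$\sum_{j:m_j\in I}w_jk_j\le2\pi\varrho_+\frac nT+o(1),\qquad k_j=\min\Big\{K,\sqrt{\frac{2L}{T^2s_j}}\Big\}. \tag{4}$$

The constant $2\pi$ is best possible. To see this, take $\varrho=1$, $K\ge2\pi$, and $T$ equally spaced, equally weighted components of variance $L/(2\pi^2T^2)$. Then let $I$ be almost the whole circle.

The proof treats a component of variance $s$ as a point source switched on at time $-s$ in a heat flow. Kalai, Moitra and Valiant [11] used this device to count sign changes. Here we track amplitudes. Each source contributes at most $2\pi L$ to the total variation of a logarithm of the error. Reducing the error by a factor $T$ within time $2L/\omega^2$ uses up about $\omega L$ of that variation per unit length.

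To make this precise, define
$$\psi(r)=\frac1{r+T^{-2}}-\frac1{r+1},\qquad A(r)=\frac12\int_0^r\psi,\qquad F(u)=\int_0^u\!\!\int_0^\infty\psi(v^2+z^2)\,dz\,dv .$$
The function $\psi$ is positive and decreasing, and $r\psi(r)\le1$. Direct integration gives
$$L-\tfrac12\log(1+1/r)\le A(r)\le\min\{L,\ \log(1+T\sqrt r)\},\qquad \sup F-\inf F=\pi L. \tag{5}$$

*Lemma 2:* Let $u$ be a smooth solution of $u_t=u_{xx}/2$ on an open strip. Then the distribution
$$\mathcal D=-\partial_t|F(u)_x|+\partial_x\big(\operatorname{sgn}(u_x)F(u)_t\big)$$
is a nonnegative measure. For $\omega>0$, put
$$r=u^2+u_x^2/\omega^2,\qquad Y=\sqrt{\psi(r)}\,\big|u+u_{xx}/\omega^2\big| .$$
Then $|\partial_xA(r)|\le\omega Y$. Moreover, there are a continuous function $\Lambda$ of $(u,u_x)$ and a function $\Xi$ such that
$$\omega A(r)\le\Lambda\le\omega(A(r)+2),\qquad|\Xi|\le\omega^2(1+Y),$$
and, in the sense of distributions,
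$$\Lambda_t-\Xi_x\ge\frac{\omega^3}6(Y^2-1)-\frac23\mathcal D. \tag{6}$$

The lemma is proved in the Appendix. Positivity of $\mathcal D$ is a form of the lap-number principle [12], and $\Lambda$ is a functional of the type introduced by Zelenyak and Matano (see [13]). What we need is the particular combination in (6). Its constants are sharp, and $\mathcal D$ does not depend on $\omega$, so different frequencies can be used at different locations.

### C. Proof of Theorem 3

Fix $\eta\in(0,1)$ such that $K/\eta$ is an integer. Put $\Omega=\{\eta,2\eta,\dots,K\}$ and $\tau=3L/\eta^2$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and $K$.

*1) The heat flow.* Dilate the circle to length $T$, keeping the names $I,I',\varrho$. Write $\hat m_j=Tm_j$, $\hat w_j=Tw_j$ and $\hat s_j=T^2s_j$. The right side of (3) becomes $T^{o(1)}\operatorname{Lip}(g)$.

By Jackson's theorem, some trigonometric polynomial of degree at most $T/L$ is uniformly within $O(L/T)$ of $\varrho$. Let $b(t,x)$, $t\in\mathbb R$, be the trigonometric polynomial that solves $b_t=b_{xx}/2$ and equals this approximation at $t=0$. Its angular frequencies are at most $2\pi/L$. Bernstein's inequality therefore gives
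$$\|b(t)-b(0)\|_\infty\le\big(e^{2\pi^2|t|/L^2}-1\big)\|b(0)\|_\infty=o(1),\qquad -\tau\le t\le1 .$$
Define
$$u(t,x)=b(t,x)-\sum_{j:\ t>-\hat s_j}\hat w_j\gamma_{\hat s_j+t}(x-\hat m_j).$$
This is a smooth solution of the heat equation away from the sources $(-\hat s_j,\hat m_j)$. For $-\tau\le t\le1$,
$$u\le\varrho_++o(1),\qquad\int|u|\,dx=O(T). \tag{7}$$

Let $I''\subset I'$ be the dilate of a fixed closed arc containing the original $I$ in its interior. Then
$$\int_{I''}\big(|u(1,x)|+|u_x(1,x)|\big)\,dx\le T^{o(1)}. \tag{8}$$
Indeed, take any $|h|\le1$ supported in $I''$. Apply the dilated form of (3) to $\gamma_1*h$ and $\gamma_1'*h$, multiplied by a cutoff supported in $I'$ that equals one within distance $cT$ of $I''$. These test functions have bounded Lipschitz constants. The cutoff contributes $O(e^{-cT^2})$, and replacing $\varrho$ by $b(0)$ contributes $O(L)$.

*2) The total variation budget.* Let $V(t)=\int|F(u)_x|\,dx$. On each strip between source times, the mass of $\mathcal D$ equals the decrease of $V$. Before the first source, $u=b$ has at most $2T/L$ monotone pieces, so $V\le2\pi T$ by (5).

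Each source raises $V$ by at most $2\pi L$. To verify this, fix $T$ and merge any coincident sources. In a small interval $[\hat m_j-a,\hat m_j+a]$, just after the source time, $u$ is a function with bounded derivative minus an unwrapped Gaussian centered at $\hat m_j$. On each half of the interval the Gaussian is monotone, so $|u_x|\le\pm u_x+O(1)$ with a fixed sign. That half contributes at most $\pi L+O(a)$ to $V$. Outside these intervals, $u$ is smooth across the source time. Let $t$ decrease to the source time, and then let $a\to0$.

The total mass of $\mathcal D$ over all the strips thus satisfies
$$\|\mathcal D\|\le2\pi Ln+2\pi T. \tag{9}$$

The function $\Lambda$ is bounded, and it is continuous in $t$ for all but finitely many $x$. So for smooth $\chi(x)\ge0$, the integral $\int\chi\Lambda\,dx$ is continuous across source times. Integrating (6) strip by strip gives, for $-\tau\le t<1$,
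$$\begin{aligned}\int\chi\Lambda(t)+\frac{\omega^3}6\int_t^1\!\!\int\chi Y^2\le{}&\int\chi\Lambda(1)+\frac{\omega^3}6(1-t)\int\chi\\&+\frac23\int\chi\,d\mathcal D+\omega^2\int_t^1\!\!\int|\chi'|(1+Y).\end{aligned} \tag{10}$$
Taking $\chi=1$ shows that $\int_{-\tau}^1\int Y^2=O(TL)$. Hence, for every $\omega\in\Omega$,
$$\int_{-\tau}^1\!\int(1+Y)=O(TL). \tag{11}$$

*3) Local frequencies.* Choose $R\sim L^{3/4}$ with $T/R$ an integer. Take a smooth partition of unity $\{\chi_i\}$ consisting of the translates by $R$ of one function, with supports of length $2R$ and
$$\int\chi_i=R,\qquad|\chi_i'|\le C/R,\qquad|\chi_i''|\le C/R^2 .$$
Keep only those whose supports meet $I$. For large $T$, these supports lie in $I''$.

The mass still to arrive in window $i$ at time $t$ is
$$M_i(t)=\sum_{j:\ \hat s_j\le-t}\hat w_j\chi_i(\hat m_j).$$
The heat equation gives
$$\int\chi_iu(t)-M_i(t)=\int\chi_iu(1)-\frac12\int_t^1\!\!\int\chi_i''u .$$
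By (7) and (8), there are numbers $\Delta_i$ such that, for all $-\tau\le t\le0$,
$$\Big|\int\chi_iu(t)-M_i(t)\Big|\le\Delta_i,\qquad\sum_i\Delta_i\le T^{o(1)}+O(TL/R^2)=o(T). \tag{12}$$
In particular, $M_i(t)\le(\varrho_++o(1))R+\Delta_i$.

Let $\omega_i$ be the largest $\omega\in\Omega$ with $M_i(-2L/\omega^2)\ge\eta R+\Delta_i$, and put $\omega_i=0$ if there is none. In window $i$, the sources with $k_j\ge\eta$ have mass at most $(\varrho_++o(1))R+\Delta_i$. Those with $k_j\ge\omega_i+\eta$ have mass at most $\eta R+\Delta_i$. The sources with $k_j<\eta$ have mass at most $T$ over all windows together. It follows that
$$\sum_{j:\hat m_j\in I}\hat w_jk_j\le\varrho_+R\sum_i\omega_i+(1+\varrho_++K)\eta T+o(T). \tag{13}$$

*4) Charging the windows to the budget.* Suppose that $\omega_i>0$, and use Lemma 2 with $\omega=\omega_i$. Let
$$t\in J_i=\big[-2L/\omega_i^2-L^{7/8},\ -2L/\omega_i^2\big].$$
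By (12), $\int\chi_iu(t)\ge\eta R$. So $u(t)\ge\eta$ somewhere in the window, and there $A(r)\ge L-O(1)$. The bound $|\partial_xA(r)|\le\omega_iY$ now gives
$$\int\chi_i\Lambda(t)\ge\omega_iR\Big(L-O(1)-\omega_i\int_{\operatorname{supp}\chi_i}Y(t)\,dx\Big).$$
Insert this in (10), average over $t\in J_i$, and sum over the windows with $\omega_i>0$. The supports have bounded overlap and $\Omega$ is finite, so (11) yields
$$RL\sum_i\omega_i\le\sum_i\int\chi_i\Lambda(1)+\frac13RL\sum_i\omega_i+\frac23\|\mathcal D\|+O\big(TL^{7/8}+TL/R+TRL^{1/8}\big).$$
The error term is $o(TL)$. By (5), (8) and Jensen's inequality,
$$\sum_i\int\chi_i\Lambda(1)\le K\int_{I''}\Big(2+\log\big(1+T|u(1)|+T|u_x(1)|/\eta\big)\Big)\,dx=o(TL).$$
Together with (9), this gives $R\sum_i\omega_i\le2\pi n+o(T)$. Substitute in (13), divide by $T$, and let $\eta\to0$ after $T\to\infty$. ∎

### D. Proof of the Lower Bound in Theorem 1

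It suffices to consider a sequence of mixtures $Q\in\mathcal G_T$ along which $T^2W_p(P,Q)/L$ has a finite limit. Let $\mathcal I$ be the integral in (1), and fix a small $\eta>0$.

*1) Localization.* Choose finitely many disjoint closed arcs $\Gamma_\alpha$. Each has a base point, with curvature $\kappa_\alpha>0$ and density $\rho_\alpha$. By uniform continuity we can take them short and arrange that
$$\sum_\alpha(\rho_\alpha\kappa_\alpha^p)^{\frac1{2p+1}}|\Gamma_\alpha|\ge(1-\eta)\mathcal I,\qquad P(\Gamma_\alpha)\ge(1-\eta)\rho_\alpha|\Gamma_\alpha| .$$
At each base point, use orthonormal coordinates with $x_1$ along the tangent and $x_2$ along the principal normal. We can also arrange that a slightly longer open arc $\Gamma'_\alpha$ is a graph over an $x_1$-interval of length less than $1/2$. We require its second coordinate $h(x_1)$, and the density $\varrho(x_1)$ of $P$ on it, to satisfy
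$$|h'|\le\eta,\qquad|h''-\kappa_\alpha|\le\eta\kappa_\alpha,\qquad\varrho\le(1+\eta)\rho_\alpha .$$

Fix $\alpha$, and write $U_k=\{x:\operatorname{dist}(x,\Gamma_\alpha)<kb\}$. Choose $b>0$ so small that:

- the sets $U_8$ belonging to different arcs are disjoint;
- $U_8\cap\mathcal M\subset\Gamma'_\alpha$ and $x_1(U_8)\subset x_1(\Gamma'_\alpha)$;
- Lemma 1 applies to $U_2$.

Let $\mathcal J_\alpha$ index the components with $\mu_j\in U_3$ and $\|\Sigma_j\|\le L^{-2}$. Let $\mathcal N(m_j,s_j)$ be their $x_1$-marginals, and wrap $f_T=\sum_{\mathcal J_\alpha}w_j\gamma_{s_j}(\cdot-m_j)$ onto $\mathbb R/\mathbb Z$.

Put $I=x_1(\Gamma_\alpha)$. Choose an open interval $I'\supset I$ such that the graph over its closure lies in $U_{1/2}$. Extend $\varrho$ from $I'$ to a nonnegative Lipschitz function on the circle with the same upper bound.

We claim that (3) holds. Let $\zeta$ be a Lipschitz cutoff equal to one on $U_1$ and zero outside $U_2$. For $g$ supported in $I'$ with $\operatorname{Lip}(g)\le1$, regarded as a periodic function on $\mathbb R$,
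$$\int\zeta(x)g(x_1)\,dQ=\int g\varrho+O(W_1(P,Q)).$$
The left side differs from $\int gf_T$ through three contributions.

- Components with $\|\Sigma_j\|>L^{-2}$ give mass at most $T^{-2+o(1)}$ to $U_2$, by Lemma 1 with $h=1/L$ and $K=L$.
- A sample from any other component lies at distance $b$ or more from its mean with probability $O(e^{-cL^2})$.
- The set $\{x\in U_4\setminus U_1:x_1\in I'\}$ is at positive distance from $\mathcal M$, so its $Q$-mass is $O(W_1(P,Q))$.

This proves the claim. Testing (3) with functions supported in $I$, and using $s_j\le L^{-2}$, also gives
$$\liminf\sum_{j\in\mathcal J_\alpha,\ m_j\in I}w_j\ge P(\Gamma_\alpha). \tag{14}$$

*2) Distance from the curve.* For $j\in\mathcal J_\alpha$ with $s_j>0$, write a sample as $X=\mu_j+Zv+X^\perp$. Here $X_1=m_j+\sqrt{s_j}Z$, and $X^\perp$ is a centered Gaussian independent of $Z$. Consider the event
$$E=\{|Z|\le\sqrt L,\ |X^\perp|\le b/2\},$$
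whose probability tends to one uniformly in $j$. On $E$, for large $T$, a nearest point of $\mathcal M$ to $X$ lies on $\Gamma'_\alpha$. Therefore
$$|X_2-h(X_1)|\le(1+\eta)\operatorname{dist}(X,\mathcal M).$$

The reflection $(Z,X^\perp)\mapsto(-Z,-X^\perp)$ preserves both $E$ and the law of $X$. The average of $X_2-h(X_1)$ and its reflection is
$$\mu_{j,2}-h(m_j)-\tfrac12\kappa_\alpha s_jZ^2(1+\vartheta),\qquad|\vartheta|\le\eta .$$
Averaging does not increase the $L^p$ norm on $E$. Also, $\min_a\|(Z^2-a)1_E\|_p\to c_p$. So for large $T$,
$$\mathbb E\operatorname{dist}(X,\mathcal M)^p\ge(1-C\eta)(c_p\kappa_\alpha s_j/2)^p,$$
where $C$ depends only on $p$. Summing over components,
$$\Big(\frac{T^2}LW_p(P,Q)\Big)^p\ge(1-C\eta)\,c_p^p\sum_\alpha\kappa_\alpha^pS_\alpha,\qquad S_\alpha=\sum_{j\in\mathcal J_\alpha}w_j\Big(\frac{T^2s_j}{2L}\Big)^p. \tag{15}$$

*3) Allocation.* Pass to a subsequence along which $|\mathcal J_\alpha|/T\to\theta_\alpha$ and the bounded quantities $S_\alpha$ converge. Then $\sum_\alpha\theta_\alpha\le1$. For the indices in (14), Hölder's inequality gives
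$$\Big(\sum w_j\Big)^{2p+1}\le\Big(\sum w_jk_j\Big)^{2p}\sum w_jk_j^{-2p}\le\Big(\sum w_jk_j\Big)^{2p}\big(S_\alpha+K^{-2p}\big).$$
Apply Theorem 3 and (14), and then let $K\to\infty$. We obtain
$$P(\Gamma_\alpha)^{2p+1}\le\big(2\pi(1+\eta)\rho_\alpha\theta_\alpha\big)^{2p}\lim S_\alpha .$$
In particular, $\theta_\alpha>0$. The limit of the left side of (15) is thus at least
$$(1-C\eta)\Big(\frac{c_p}{4\pi^2}\Big)^p\sum_\alpha\frac{\rho_\alpha\kappa_\alpha^p|\Gamma_\alpha|^{2p+1}}{\theta_\alpha^{2p}} .$$
By Hölder's inequality again, the sum is at least $((1-\eta)\mathcal I)^{2p+1}$. Let $\eta\to0$. ∎

## IV. Mixtures That Attain the Bounds

Both constructions first approximate $P$ by Gaussians in local coordinates. Each of these is then replaced by a flat Gaussian in $\mathbb R^N$.

### A. Transport Along the Manifold

Let $\bar p=\max(p,2)$, and let $q$ be its conjugate exponent. We use the following form of an inequality of Peyre [14] and Ledoux [15], and recall Ledoux's argument.

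*Lemma 3:* Let $\nu$ be a finite, absolutely continuous, positive measure on $\mathcal M$. Suppose that
$$\Big|\int g\,d(\nu-P)\Big|\le\epsilon\big(\|g\|_q+\|\nabla g\|_q\big)$$
for all Lipschitz $g$. If $\epsilon$ is small, then $\nu(\mathcal M)=1+O(\epsilon)$ and $W_p(P,\nu/\nu(\mathcal M))=O(\epsilon)$.

*Proof:* The first claim is the case $g=1$. Put $P'=\nu/\nu(\mathcal M)$. By Poincaré's inequality,
$$\Big|\int g\,d(P'-P)\Big|\le C\epsilon\|\nabla g\|_{L^q(P)} .$$
Let $g_t$ be the Hopf–Lax solution of $\partial_tg_t=-|\nabla g_t|^q/q$ with Lipschitz initial data, and let $P_t=P'+(1-t)^{\bar p}(P-P')$. With $G=\|\nabla g_t\|_{L^q(P)}$, Young's inequality gives
$$\frac d{dt}\int g_t\,dP_t\le\bar p(1-t)^{\bar p-1}C\epsilon G-(1-t)^{\bar p}\frac{G^q}{q}\le\frac{(\bar pC\epsilon)^{\bar p}}{\bar p} .$$
Integrate over $[0,1]$ and apply Kantorovich duality. Euclidean distance is at most geodesic distance, and $W_p\le W_{\bar p}$. ∎

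### B. Proof of the Upper Bound in Theorem 1

Let $\varphi:\mathbb R/\ell\mathbb Z\to\mathcal M$ be the arclength parametrization. Fix a smooth partition of unity $\{\chi_\alpha\}$ subordinate to finitely many arcs $\Gamma_\alpha$, and numbers $\lambda_\alpha>0$ with $\sum\lambda_\alpha|\Gamma_\alpha|<1$. Put
$$\delta_\alpha=\frac{\ell}{\lceil\ell T\lambda_\alpha\rceil},\qquad s_\alpha=\frac{\delta_\alpha^2L}{2\pi^2}.$$

Drop the index $\alpha$ for the moment. For periodic functions on $\mathbb R$, with unwrapped kernels, define
$$\mathcal Kb=\sum_{z\in\delta\mathbb Z}\delta\,(\gamma_s*b)(z)\,\gamma_s(\cdot-z),\qquad Db=b-\gamma_{2s}*b .$$
By Poisson summation,
$$H_s(x):=\sum_{z\in\delta\mathbb Z}\delta\gamma_s(x-z)=\sum_{k\in\mathbb Z}T^{-k^2}e^{2\pi ikx/\delta}.$$
Hence $H_s-1$ has an antiderivative of size $O(T^{-2})$. In the same way, $H_{s/2}=1+O(T^{-1/2})$.

The kernel of $\mathcal K$ is $\gamma_{2s}(x-y)H_{s/2}(\frac{x+y}2)$, and $\mathcal K1=H_s$. By symmetry,
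$$\int_0^\ell g\,(bH_s-\mathcal Kb)=\frac12\int_0^\ell\!\!\int_{\mathbb R}(g(x)-g(y))(b(x)-b(y))\,\gamma_{2s}(x-y)H_{s/2}\big(\tfrac{x+y}2\big)\,dy\,dx .$$
Replacing $H_{s/2}$ by one turns the right side into $\int gDb$, with error $O(T^{-1/2}s)\operatorname{Lip}(b)\|g'\|_1$. An integration by parts handles $H_s-1$. So for $b$ with bounded Lipschitz norm,
$$\Big|\int g\,(\mathcal Kb-b+Db)\Big|\le CT^{-2}(\|g\|_1+\|g'\|_1). \tag{16}$$
The heat equation also gives
$$\Big|\int gDb\Big|\le s\|g'\|_q\|b'\|_{\bar p}. \tag{17}$$

As in [16], we correct the density in advance for smoothing. Set
$$a=\rho+\sum_\alpha D_\alpha(\chi_\alpha\rho),\qquad\nu=\sum_\alpha\mathcal K_\alpha(\chi_\alpha a).$$
The function $a$ has bounded Lipschitz norm, and $a\to\rho$ uniformly and in $W^{1,\bar p}$. In particular, $a>0$ for large $T$. By (16), $\nu$ agrees with $\rho-\sum_\alpha D_\alpha(\chi_\alpha(a-\rho))$ up to $O(T^{-2})$ in the norm of Lemma 3. By (17), that lemma applies with $\epsilon=o(L/T^2)$.

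For each $\alpha$, discard the centers farther than $T^{-1/2}$ from $\Gamma_\alpha$. Their total weight is $O(e^{-cT/L})$, so the estimate is unchanged. Fewer than $T$ components remain.

Let $a_p$ attain the minimum defining $c_p$. Couple each curved component $\varphi(z+\sqrt{s_\alpha}Z)$ with the rank-one Gaussian
$$\varphi(z)+\tfrac12a_ps_\alpha\varphi''(z)+\sqrt{s_\alpha}\,Z\varphi'(z).$$
Their difference has $L^p$ norm $c_p\kappa(z)s_\alpha/2+O(s_\alpha^{3/2})$. After normalizing the weights, the resulting mixture $Q$ satisfies
$$\limsup\Big(\frac{T^2}LW_p(P,Q)\Big)^p\le\Big(\frac{c_p}{4\pi^2}\Big)^p\sum_\alpha\lambda_\alpha^{-2p}\int\chi_\alpha\rho\kappa^p .$$

Finally, take
$$\beta_\alpha=\sup_{\Gamma_\alpha}(\rho\kappa^p+\eta)^{\frac1{2p+1}},\qquad\lambda_\alpha=\frac{(1-\eta)\beta_\alpha}{\sum_{\alpha'}\beta_{\alpha'}|\Gamma_{\alpha'}|}.$$
The last sum in the bound is then at most $(1-\eta)^{-2p}(\sum_\alpha\beta_\alpha|\Gamma_\alpha|)^{2p+1}$. This tends to $\mathcal I^{2p+1}$ as the arc lengths, their total overlap and $\eta$ tend to zero. ∎

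### C. Proof of the Upper Bound in Theorem 2

When $d\ge2$, each harmonic of the ripple is constant in $d-1$ directions. It can be cancelled by a sparse lattice of Gaussians elongated in those directions. Their weights are small enough to offset their length. We repeat this for every new harmonic that appears.

*1) Cancelling the ripple.* For $k=(k_1,k')\in\mathbb Z^d$, put $n(k)=k_1^2+2|k'|^2$. Let $\mathcal Z=\mathbb Z^d\setminus\{0,\pm e_1\}$. On $\mathcal Z$ we have $n(k)-1\ge|k|^2/2$. The constants $K>1$ and $\beta\in(0,1)$ are chosen below.

Consider a forest with two roots, in which each node $v$ has one child $vk$ for every $k\in\mathcal Z$. A node carries a weight $a_v$, a shift $z_v$, a frequency $\xi_v\ne0$ and a length $H_v$. Let $B_v$ be a matrix with orthogonal columns, the first equal to $\xi_v$ and the others of length $1/H_v$.

Both roots have $a=H=1$ and $\xi=e_1$. Their shifts are $0$ and $e_1/2$. The children are defined by
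$$\xi_{vk}=B_vk,\qquad z_{vk}=z_v+\frac{\xi_{vk}}{2|\xi_{vk}|^2},\qquad a_{vk}=\frac{a_v}2\beta^{n(k)-1},\qquad H_{vk}=K|k|^{d+2}H_v .$$
Let $g_v$ be the product of the numbers $|k|$ along the path to $v$. Induction gives $\|B_v\|\le g_v$ and $\|B_v^{-1}\|\le H_v$. Since $d\ge2$, it follows that $|\det B_v|\le g_v/H_v$.

Choose $K$, and then $\beta$, so that
$$K^{-1}\sum_{k\in\mathcal Z}|k|^{-d-1}<1,\qquad\sum_{k\in\mathcal Z}\beta^{|k|^2/2}\big(K|k|^{d+2}\big)^{2\bar p}<1 .$$
Summing generation by generation,
$$\sum_v|\det B_v|<\infty,\qquad\sum_va_vH_v^{2\bar p}<\infty. \tag{18}$$
Rescale the weights so that $\sum_va_v=1$.

Poisson summation gives
$$\Theta_v(x):=\sum_{k\in\mathbb Z^d}\beta^{n(k)}\cos\big(2\pi B_vk\cdot(x-z_v)\big)=\frac1{|\det B_v|}\sum_{z\in z_v+B_v^{-\top}\mathbb Z^d}\mathcal N(x;z,\Sigma_v),$$
where
$$\Sigma_v=\frac{\log(1/\beta)}{2\pi^2}B_v^{-\top}\operatorname{diag}(1,2,\dots,2)B_v^{-1},\qquad\|\Sigma_v\|\le CH_v^2 .$$
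The terms $\pm e_1$ of the two roots cancel each other. The term $k\in\mathcal Z$ of $a_v\Theta_v$ is cancelled by the terms $\pm e_1$ of $a_{vk}\Theta_{vk}$. All the series converge absolutely, so $\sum_va_v\Theta_v=1$.

*2) Truncation.* Shrink this identity by a factor $\delta$. Keep only the nodes with $H_v\le\delta^{-1/2}$ and the centers in $B(0,2)$. Call the retained terms $\sigma_jG_j$, where $G_j$ is a Gaussian density with mean $z_j$ and covariance $C_j$. For a term from node $v$, we have $\sigma_j=a_v\delta^d/|\det B_v|$ and $C_j=\delta^2\Sigma_v$.

The retained lattices have cells of diameter $O(\delta^{1/2})$. Node $v$ therefore contributes $O(\delta^{-d}|\det B_v|)$ terms. By (18), there are $O(\delta^{-d})$ terms in all, and
$$\sum_j\sigma_j\le C,\qquad\sum_j\sigma_j\|C_j\|^{\bar p}\le C\delta^{2\bar p}. \tag{19}$$

The function $H=\sum_j\sigma_jG_j$ is at most one everywhere, and $H=1-O(\delta^2)$ on $B(0,1)$. Indeed, the $\Theta_v$ are uniformly bounded, and the omitted nodes have total weight $O(\delta^{\bar p})$. For a retained node, the omitted centers are at distance at least $\delta^{-1/2}$ in lattice coordinates, so they contribute $O(a_ve^{-c/\delta})$.

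*3) Fitting a density.* Let $b\ge0$ be Lipschitz and supported in $B(0,1)$. Put $w_j=\sigma_j\int bG_j$. For compactly supported Lipschitz $g$,
$$\int g\Big(bH-\sum_jw_jG_j\Big)=\sum_j\sigma_j\operatorname{Cov}_{G_j}(g,b).$$
Let $X,X'$ be independent samples from $G_j$. The density of $X_t=(1-t)X+tX'$ is at most $2^{d/2}G_j$. Hence
$$|\operatorname{Cov}_{G_j}(g,b)|\le C\int_0^1\mathbb E\big[|\nabla g(X_t)|\,|X-X'|^2\big]dt\le C\|C_j\|\Big(\int|\nabla g|^qG_j\Big)^{1/q}.$$
Hölder's inequality, (19) and the bounds on $H$ now give
$$\Big|\int g\Big(b-\sum_jw_jG_j\Big)\Big|\le C\delta^2\big(\|g\|_q+\|\nabla g\|_q\big). \tag{20}$$

*4) Passing to the manifold.* By a partition of unity, $P$ is a finite sum of measures $\varphi_\#(b\,dx)$. Here $\varphi:B(0,5)\to\mathcal M$ is a chart and $b$ is as above. Let $0\le\zeta\le1$ be smooth, equal to one on $B(0,3)$ and supported in $B(0,4)$.

Let $\nu$ be the sum over charts of $\varphi_\#(\zeta\sum_jw_jG_j)$. Apply (20) to the functions $\zeta\cdot(g\circ\varphi)$. This shows that Lemma 3 applies with $\epsilon=O(\delta^2)$.

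For each component, replace $\varphi$ by its affine approximation at $z_j$. A point $x$ moves by $O(|x-z_j|^2)$, so by (19) the change in $W_p$ is $O(\delta^2)$. Removing $\zeta$ and renormalizing alters only Gaussian tails, at a cost $O(e^{-c/\delta})$.

The result is a mixture of $O(\delta^{-d})$ Gaussians of rank $d$, within $O(\delta^2)$ of $P$. Take $\delta=CT^{-1/d}$. ∎

## V. Discussion on the Significance of the Bounds

*a) Size of the model:* For $d\ge2$, accuracy $\epsilon$ requires $\Theta(\epsilon^{-d/2})$ components, compared with $\Theta(\epsilon^{-d})$ point masses. For a closed curve, the required number is asymptotic to
$$\sqrt{\frac{C_*\log(1/\epsilon)}{2\epsilon}},$$
where $C_*$ is the right side of (1). Using more than $d$ factors cannot improve either order, or the constant for curves. The bounds hold however the mixture is learned.

*b) Geometric role of $T$:* For curves, Theorem 1 makes precise the connection suggested in [1]. A uniform distribution on a closed curve of length $\ell$ and constant curvature $\kappa$ has $C_*=c_p\kappa\ell^2/(4\pi^2)$. In general, curvature enters through an integral and not through its maximum. Near self-intersections, which affect the condition number, play no part in the limit. The proof of the lower bound uses only interior arcs, so that bound also holds for smooth embedded arcs with endpoints, as in the shifted-pulse example of [1].

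*c) Compressed data:* Suppose that $\Phi\in\mathbb R^{m\times N}$ embeds $\mathcal M$, as almost every matrix does when $m\ge2d+1$. Then the law of $y=\Phi x$ satisfies the assumptions of Section II, and $\Phi$ maps Gaussian mixtures to Gaussian mixtures. The lower bounds therefore apply to the model's distribution for the noiseless measurements, with constants depending on $\Phi$. They concern the accuracy of the probability model, and they are not lower bounds on the reconstruction error of a decoder.

## VI. Conclusion

We have determined the order of the best Wasserstein approximation by Gaussian mixtures, for positive Lipschitz densities on smooth, compact, connected manifolds without boundary. In dimensions two and higher, an MFA can reproduce the whole distribution at the order $T^{-2/d}$ at which tangent flats reproduce its support. On curves it loses a factor $\log T$, and locally equispaced components are asymptotically optimal.

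Two questions remain open for $d\ge2$. We do not know whether $T^{2/d}e_p(T)$ converges. We also do not know whether the optimal order is attainable when the $d$ factors of each component have comparable lengths.

## Appendix

We prove Lemma 2.

*Positivity of $\mathcal D$.* Put $v=F(u)$ and $z=v_x$, so that $v_t=(z_x-F''(u)u_x^2)/2$. Let $\beta(z)=\sqrt{z^2+a^2}$. On compact sets $u_x^2\le Cz^2$, because $F'>0$. Thus
$$\beta(z)_t-(\beta'(z)v_t)_x=-\tfrac12\beta''z_x^2+\tfrac12\beta''z_xF''u_x^2\le C\beta''z^2\le Ca .$$
Letting $a\to0$ shows that $\mathcal D$ is a nonnegative distribution, and hence a measure.

*The differential inequality.* By the substitution $(t,x)\mapsto(\omega^2t,\omega x)$, it suffices to treat $\omega=1$. Under this substitution $\Lambda$, $\Xi$ and $\mathcal D$ acquire the factors $\omega$, $\omega^2$ and $\omega^3$.

Write $\xi=u_x$ and $y=u+u_{xx}$, with $\psi$ and $\psi'$ evaluated at $r=u^2+\xi^2$. Then $u_t=(y-u)/2$ and $r_x=2\xi y$. In particular, $|A(r)_x|=|\psi\xi y|\le Y$.

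Define
$$J=\int_0^{\xi}\psi(u^2+z^2)\,dz,\qquad G(u,\xi)=A(r)-\tfrac23\xi J .$$
Differentiation gives
$$G_\xi=\tfrac13(\xi\psi-2J),\qquad G_{\xi\xi}=\tfrac13(2\xi^2\psi'-\psi),\qquad G_u-\xi G_{u\xi}=u\psi-\tfrac23u\xi^2\psi' .$$
Consequently,
$$\begin{aligned}G_t-(G_\xi u_t)_x&=u_t\,(G_u-\xi G_{u\xi}-G_{\xi\xi}u_{xx})\\&=\tfrac16(y-u)\big(\psi\,(y+2u)-2\xi^2\psi'y\big).\end{aligned}$$
We also have $(u\xi\psi)_x=\psi\,(\xi^2-u^2+uy)+2u\xi^2\psi'y$. Subtracting one sixth of this,
$$G_t-\big(G_\xi u_t+\tfrac16u\xi\psi\big)_x=\tfrac16\big((\psi-2\xi^2\psi')y^2-r\psi\big)\ge\tfrac16(Y^2-1), \tag{21}$$
since $\psi'\le0$ and $r\psi\le1$.

Now put
$$\bar J=F'(u)-|J|=\int_{|\xi|}^\infty\psi(u^2+z^2)\,dz .$$
Subtracting $\frac23\mathcal D$ from both sides of (21) gives (6), with
$$\Lambda=A(r)+\tfrac23|\xi|\bar J,\qquad\Xi=\tfrac16\big(\xi\psi y+2\operatorname{sgn}(\xi)\,\bar J\,(y-u)\big).$$

It remains to bound these two functions. We have
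$$\bar J\le\int_0^\infty\psi(r+z^2)\,dz\le\frac{1-T^{-2}}{r+1}\cdot\frac{\pi}{2\sqrt{r+T^{-2}}}\le\frac\pi2\sqrt{\psi(r)} .$$
Both $|u|\sqrt\psi$ and $|\xi|\sqrt\psi$ are at most one. Hence $0\le\Lambda-A(r)\le\pi/3$, and
$$|\Xi|\le\frac{(1+\pi)Y+\pi}{6}\le1+Y .$$
This completes the proof. ∎

## References

[1] M. Chen, J. Silva, J. Paisley, C. Wang, D. Dunson, and L. Carin, "Compressive sensing on manifolds using a nonparametric mixture of factor analyzers: Algorithm and performance bounds," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[2] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[3] B. Kloeckner, "Approximation by finitely supported measures," *ESAIM Control Optim. Calc. Var.*, vol. 18, no. 2, 2012.

[4] G. D. Canas, T. Poggio, and L. Rosasco, "Learning manifolds with K-means and K-flats," *Adv. Neural Inf. Process. Syst.*, 2012, arXiv:1209.1121.

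[5] W. K. Allard, G. Chen, and M. Maggioni, "Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis," *Appl. Comput. Harmon. Anal.*, vol. 32, no. 3, 2012.

[6] C. Berenfeld, P. Rosa, and J. Rousseau, "Estimating a density near an unknown manifold: A Bayesian nonparametric approach," arXiv:2205.15717.

[7] F. Renna, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture from noisy compressive measurements," arXiv:1307.0861.

[8] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

[9] I. M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667.

[10] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726.

[11] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *Proc. ACM Symp. Theory of Computing*, 2010.

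[12] H. Matano, "Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 29, 1982.

[13] B. Fiedler, C. Grotta-Ragazzo, and C. Rocha, "An explicit Lyapunov function for reflection symmetric parabolic partial differential equations on the circle," arXiv:1802.09763.

[14] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, no. 4, 2018.

[15] M. Ledoux, "On optimal matching of Gaussian samples," *Zap. Nauchn. Sem. POMI*, vol. 457, 2017.

[16] W. Kruijer, J. Rousseau, and A. van der Vaart, "Adaptive Bayesian density estimation with location-scale mixtures," *Electron. J. Stat.*, vol. 4, 2010.
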